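# Finite termination of sampled proximal point methods for weakly sharp nonsmooth variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a nonsmooth variational inequality in $\mathbb R^n$ whose bifunction is the expectation of monotone, upper semicontinuous bifunctions that are sublinear and $G$-Lipschitz in the direction. The solution set $X^*$ is weakly sharp with modulus $\alpha$, and need not be a singleton or a polyhedron. We prove that, with high probability, the proximal point method reaches $X^*$ exactly when each step uses only a batch of samples and a small Gaussian perturbation. Up to a logarithmic factor, a batch of size $(G/\alpha)^2(1+\dim X^*)$ suffices. If the samples have no circulation on $X^*$, a batch of size $(G/\alpha)^2\sqrt n$ suffices, up to the same factor, whatever $X^*$ is. This case includes stochastic convex programs and mixed variational inequalities with a deterministic monotone part. An example shows that the order $\sqrt n$ is optimal for the underlying one-step estimate. The main tool is an exact finite-sample law of large numbers for random convex subsets of a cone.

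**Keywords:** Nonsmooth variational inequalities, Weak sharp solutions, Finite termination, Proximal point method, Sample complexity, Random convex sets.

**2020 MSC:** 49J40, 90C15, 90C33, 60D05

## 1. Introduction

Weak sharpness is the standard condition under which an iterative method finds an exact solution after finitely many steps. It was developed for convex programs by Burke and Ferris [4, 10], for variational inequalities by Marcotte and Zhu [13], among others, and for nonsmooth variational inequalities in [1]. Nguyen, Ansari and Qin [14] proved finite termination of the exact and inexact proximal point methods in the last setting, and bounded the number of exact steps.

These theorems require a proximal subproblem for the true bifunction to be solved up to an additive error vector. When the bifunction is an expectation, one can only solve the subproblem for a sample average. For nonsmooth data, this replacement need not amount to a small error vector. Tian and Royset [20] showed that sampled subdifferentials can fail to converge uniformly, already for convex functions in the plane. We therefore ask whether finite termination survives sampling, and how many samples it costs.

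Shapiro and Homem-de-Mello [18] proved that sample average approximation is eventually exact when the minimizer is unique and sharp, or when the problem is polyhedral with finitely many scenarios. Tian and Royset [21] obtained an asymptotic identification result under further hypotheses on the random functions. For general monotone problems, the closest work is that of Areces, Duchi and Sommers [2, 3], who use random perturbations to find points with a small true residual. As we understand it, the residual bound of [3] for $N$ samples has order $G\sqrt{n/N}$. Under weak sharpness, a point with residual below $\alpha$ is a solution, so this gives exactness with about $\kappa^2n$ samples, where $\kappa=G/\alpha$. Worst-case bounds for empirical minimizers are also linear in $n$ [6].

We show that weak sharpness permits much smaller samples. Up to a logarithmic factor, the batch size is

$$\kappa^2(1+\dim X^*)\quad\text{in general},\qquad \kappa^2\min\{1+\dim X^*,\sqrt n\}\quad\text{under condition (C) below}.$$

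Condition (C) holds for every stochastic convex program in our setting. We also construct convex programs with $\kappa=4$ on which the one-step estimate fails unless the batch size has order at least $\sqrt n$. This lower bound concerns the proximal step, not arbitrary algorithms.

The difficulty is that a prescribed normal vector to $X^*$ must belong *exactly* to a sum of sampled convex sets. Uniform convergence does not give this, because the vector may lie on the boundary of the normal cone. We split it into pieces that lie well inside their own faces, and repeat the splitting after each sample. The dimension of the face serves as a potential that pays for the splits. This resembles walking on the faces of a polytope in discrepancy theory [12]. The use of a random perturbation comes from [2, 3], and our change of measure is of a kind familiar from adaptive data analysis [8].

Section 2 states the problem and the known facts we need. Section 3 proves the theorem on random convex sets and applies it at a fixed solution. Section 4 contains the termination theorems and the lower bound.

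## 2. Formulations and preliminaries

Let $H=\mathbb R^n$, let $X\subset H$ be nonempty, closed and convex, and let $(\Omega,\mathcal A,\mathbb P)$ be a complete probability space. We are given bifunctions $h_\omega:X\times H\to\mathbb R$, and we put $h=\mathbb E h_\omega$. The problem is to find $x^*\in X$ such that

$$h(x^*;y-x^*)\ge0\quad\text{for all }y\in X. \tag{2.1}$$

Its solution set is $X^*$. Tangent and normal cones to a convex set $Y$ are denoted by $T_Y$ and $N_Y$.

**Definition 2.1** ([1, 14]). The set $X^*$ is *weakly sharp with modulus* $\alpha>0$ if $h(p;d)\ge\alpha\|d\|$ for all $p\in X^*$ and $d\in T_X(p)\cap N_{X^*}(p)$.

We make the following assumptions throughout.

- **(A1)** Each $h_\omega$ is monotone: $h_\omega(x;y-x)+h_\omega(y;x-y)\le0$ for $x,y\in X$. It is upper semicontinuous in the first argument, positively homogeneous and subadditive in the second, and satisfies $h_\omega(x;d)\le G\|d\|$.
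- **(A2)** For each $d$, the map $(\omega,x)\mapsto h_\omega(x;d)$ is measurable.
- **(A3)** The set $X^*$ is nonempty and weakly sharp with modulus $\alpha\in(0,G]$.

One of our estimates also uses the following condition, which says that the samples have no circulation on $X^*$.

- **(C)** For all $x,y,z\in X^*$, almost surely $h_\omega(x;y-x)+h_\omega(y;z-y)+h_\omega(z;x-z)=0$.

**Remark 2.1.** Condition (C) holds if $h_\omega=h^0+f_\omega'$, where $h^0$ is a deterministic monotone bifunction and $f_\omega'$ is the directional derivative of a finite convex function. Indeed, (2.1) and monotonicity give $h(x;y-x)=0$ for $x,y\in X^*$. The nonpositive quantity $f'_\omega(x;y-x)+f'_\omega(y;x-y)$ must then have mean zero, so $f_\omega$ is almost surely affine on $[x,y]$. Thus $f_\omega'$ contributes nothing to the sum in (C). That sum is therefore deterministic and equals its mean, which is zero.

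For independent samples $\omega_1,\dots,\omega_N$, put $h_N=\frac1N\sum_i h_{\omega_i}$. Both $h_N$ and, by Fatou's lemma, $h$ have the properties in (A1). Define

$$A(x)=\{g\in H:\langle g,y-x\rangle\le h(x;y-x)\text{ for all }y\in X\},$$

and define $A_\omega$ and $A_N$ in the same way. These maps are monotone and have closed convex values, and $\frac1N\sum_iA_{\omega_i}(x)\subset A_N(x)$.

**Lemma 2.1** ([7, Lemma 2.12]). *For $\gamma>0$ and $z\in H$ there is a unique $x=J_\gamma(z)\in X$ with $(z-x)/\gamma\in A(x)$. The map $J_\gamma$ is firmly nonexpansive, and its fixed point set is the closed convex set $X^*$. The corresponding statements hold for $h_N$.*

We write $J_\gamma^N$ and $X_N^*$ for the resolvent and the solution set of $h_N$. Let $P$ be the projection onto $X^*$, and put

$$L=\operatorname{span}(X^*-X^*),\qquad k=\dim L,\qquad \kappa=G/\alpha.$$

The orthogonal projection onto $L$ is $P_L$. For $p\in X^*$, the cone $N_{X^*}(p)$ has lineality space $L^\perp$.

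If $v$ belongs to a closed convex cone $K$, then $F(v)$ denotes the face of $K$ that contains $v$ in its relative interior.

**Lemma 2.2.**

(a) ([19, Theorem 1]) *If $\langle g,\cdot\rangle\le h(p;\cdot)$ on $H$, then $g=\mathbb Eg_\omega$ for a measurable $g_\omega$ with $\langle g_\omega,\cdot\rangle\le h_\omega(p;\cdot)$.*

(b) ([15, Theorem 3.5]) *A sum $S$ of at most $N$ independent centered random vectors, each of norm at most $b$, satisfies $\mathbb P(\|S\|\ge t)\le2e^{-t^2/(2Nb^2)}$.*

(c) *The mean of an integrable random vector with values in a finite-dimensional convex set belongs to that set. If the set is a closed convex cone and the mean is $v$, then the vector lies in $F(v)$ almost surely.*

Part (c) is the usual induction on dimension: a hyperplane that supports the set at the mean contains the random vector almost surely.

Random closed sets, and distances to their sums, are measurable by the standard rules in [17, Chapter 14]. The letters $C$ and $c$ denote large and small positive absolute constants, which may change from line to line.

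## 3. Weak sharp solutions and sampled bifunctions

In this section we normalize $G=1$, so that $\alpha=1/\kappa\le1$.

### 3.1. Random convex subsets of a cone

In this subsection, $K\subset H$ is any closed convex cone, and $k\le n$ is an upper bound for the codimension of its lineality space in $\operatorname{span}K$. Let $D_\omega$ be a random closed convex set with $0\in D_\omega\subset K$ almost surely. We assume:

- **(S)** Every $v\in K$ with $\|v\|=\alpha/2$ is the mean of a measurable selection $d(\omega)\in D_\omega$ with $\|d(\omega)\|\le5$.

Write $D_i=D_{\omega_i}$. Let $\ell(r)=\dim F(r)-\dim F(0)\in\{0,\dots,k\}$, and put

$$\theta=\frac1{4\sqrt{k+1}},\qquad \Psi(r)=(1-4\theta^2)^{-\ell(r)}\|r\|\quad(r\in K).$$

Since $(1-4\theta^2)^k\ge1-4k\theta^2\ge3/4$, we have $\|r\|\le\Psi(r)\le2\|r\|$.

**Definition 3.1.** A vector $r\in K\setminus\{0\}$ is *deep* if $r+s\in F(r)$ whenever $s\in\operatorname{span}F(r)$ and $\|s\|\le\theta\|r\|$.

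**Lemma 3.1.** *Every nonzero $r\in K$ is a sum of at most $n+1$ deep vectors $r_a$ with $\sum_a\Psi(r_a)\le\Psi(r)$.*

*Proof.* Suppose that $r$ is not deep, and let $r+s$ be a point of the relative boundary of $F(r)$ nearest to $r$. Then $\|s\|\le\theta\|r\|$, both $r\pm s$ belong to $F(r)$, and $\ell(r+s)\le\ell(r)-1$. Hence

$$
\begin{aligned}
\Psi\Big(\frac{r+s}2\Big)+\Psi\Big(\frac{r-s}2\Big)
&\le\frac{\Psi(r)}{\|r\|}\Big(\frac{\|r+s\|+\|r-s\|}2-2\theta^2\|r+s\|\Big)\\
&\le\Psi(r)\big(\sqrt{1+\theta^2}-\theta^2\big)\le(1-\theta^2/2)\Psi(r).
\end{aligned}
$$

Replace $r$ by these two pieces, and continue splitting every piece that is not deep. After $j$ generations, the pieces that are not deep have total $\Psi$-value at most $(1-\theta^2/2)^j\Psi(r)$. So $r$ is an absolutely convergent sum of deep vectors with total $\Psi$-value $t\le\Psi(r)$.

By Lemma 2.2(c), the point $(r,t)$ belongs to the convex cone generated by the points $(v,\Psi(v))$ with $v$ deep. Positive multiples of deep vectors are deep, and $\Psi$ is positively homogeneous. Carathéodory's theorem for cones in $\mathbb R^{n+1}$ completes the proof. $\square$

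Put $\mu_0=\min\{\theta/5,\alpha/60\}$.

**Lemma 3.2.** *Let $F$ be a face of $K$, and let $v\in F$ satisfy $\|v\|\le\alpha/64$. With probability at least $1-e^{-\alpha^2N/3200}$,*

$$\operatorname{dist}\Big(v,\frac1N\sum_{i=1}^N(D_i\cap F)\Big)\le\frac1{\mu_0N}e^{-\mu_0\alpha N/32}. \tag{3.1}$$

*Proof.* Let $\pi(r)$ be the infimum of $\sum_a\Psi(r_a)$ over finite decompositions of $r$ into deep vectors, with $\pi(0)=0$. Then $\pi$ is subadditive, and Lemma 3.1 gives $\|r\|\le\pi(r)\le\Psi(r)$. Define

$$\Gamma(t)=\begin{cases}(1+\log(2\mu_0t))/\mu_0,&0<t\le1/(2\mu_0),\\ 2t,&t\ge1/(2\mu_0),\end{cases}\qquad \Theta(t)=e^{\alpha\Gamma(t)/100},$$

with $\Gamma(0)=-\infty$ and $\Theta(0)=0$. The function $\Gamma$ is increasing and concave, and $\Gamma(t)\le2t$.

Fix $r\in F\setminus\{0\}$. Put $t=\pi(r)$ and $\mu=\min\{\mu_0,1/(2t)\}$, so that $t\Gamma'(t)=1/\mu$. Choose a deep decomposition $r=\sum_ar_a$ with

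$$t':=\sum_a\Psi(r_a)\le(1+\mu^2)t.$$

All the $r_a$ belong to $F$, because $F$ is a face. Let $e_a=r_a/\|r_a\|$, and let $d_a$ be a selection given by (S) with mean $\alpha e_a/2$. By Lemma 2.2(c), $d_a\in F(r_a)$ almost surely. Since $\mu\sum_a\|r_a\|\le2\mu t\le1$, we have

$$s(\omega):=\mu\sum_a\|r_a\|d_a(\omega)\in D_\omega\cap F.$$

The vector $r_a$ is deep and $5\mu\le\theta$, so $e_a-\mu d_a\in F(r_a)$. In particular, $r-s\in F$ and $\ell(e_a-\mu d_a)\le\ell(r_a)$. Put

$$Y=\sum_a\frac{\Psi(r_a)}{t'}\langle e_a,d_a\rangle.$$

Then $\mathbb EY=\alpha/2$ and $|Y|\le5$. Using $\sqrt x\le(1+x)/2$, we obtain

$$\pi(r-s)\le\sum_a\Psi(r_a)\|e_a-\mu d_a\|\le t'\Big(1-\mu Y+\frac{25}2\mu^2\Big)\le t(1-\mu Y+14\mu^2).$$

By concavity,

$$\Gamma(\pi(r-s))\le\Gamma(t)-Y+14\mu\le\Gamma(t)-Y+\alpha/4.$$

Hoeffding's lemma gives $\mathbb Ee^{\lambda(\alpha/4-Y)}\le e^{-\lambda\alpha/4+25\lambda^2/2}$. With $\lambda=\alpha/100$, it follows that

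$$\mathbb E\,\Theta(\pi(r-s))\le e^{-\alpha^2/800}\,\Theta(\pi(r)). \tag{3.2}$$

For $r=0$, this holds with $s=0$.

Let $S_j=\sum_{i\le j}(D_i\cap F)$, with $S_0=\{0\}$. We have $\operatorname{dist}(r,S_j)\le\operatorname{dist}(r-s(\omega_j),S_{j-1})$. Induction on $j$, using independence and (3.2), yields

$$\mathbb E\,\Theta(\operatorname{dist}(r,S_j))\le e^{-j\alpha^2/800}\,\Theta(\pi(r))\quad\text{for all }r\in F.$$

Take $j=N$ and $r=Nv$. Then $\Gamma(\pi(r))\le4N\|v\|\le\alpha N/16$, so the right side is at most $e^{-\alpha^2N/1600}$. By Markov's inequality, $\Gamma(\operatorname{dist}(Nv,S_N))\le-\alpha N/32$ with the stated probability. This implies (3.1). $\square$

**Theorem 3.1.** *Assume (S), and let $N\ge C(\kappa^2+\kappa\sqrt k)\log(2n)$. For every fixed $u\in K$ with $\|u\|\le\alpha/200$,*

$$\mathbb P\Big(u\notin\frac1N\sum_{i=1}^ND_i\Big)\le e^{-cN/\kappa^2}.$$

*Proof.* The average is convex and contains $0$, so we may assume that $\|u\|=\alpha/200$. By Lemma 3.1, $u$ belongs to the convex hull of $0$ and at most $n+1$ deep vectors of norm $\alpha/100$.

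Let $v$ be one of these vectors. Put $F=F(v)$ and $E=\frac1N\sum_i(D_i\cap F)$, and choose an orthonormal basis $(b_j)$ of $\operatorname{span}F$. The test vectors $v\pm\theta\|v\|b_j$ lie in $F$ and have norm at most $\alpha/80$.

Suppose that $v\notin E$. There is then a unit vector $z\in\operatorname{span}F$ with $\langle z,\cdot\rangle\le\langle z,v\rangle$ on $E$. Some $j$ satisfies $|\langle z,b_j\rangle|\ge n^{-1/2}$. The distance from one of the test vectors to $E$ is therefore at least

$$\frac{\theta\alpha}{100\sqrt n}\ge\frac{\alpha}{800n}.$$

Since $\mu_0\alpha\ge1/(60(\kappa^2+\kappa\sqrt k))$, the right side of (3.1) is smaller than this when $C$ is large. A union bound over all the test vectors bounds the failure probability by $2n(n+1)e^{-\alpha^2N/3200}\le e^{-c\alpha^2N}$. $\square$

### 3.2. Normal vectors to the solution set

We now show that weak sharpness supplies the hypotheses of Theorem 3.1.

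**Proposition 3.1.** *Let $p\in X^*$ and $v\in N_{X^*}(p)$ with $\|v\|<\alpha$. There is a measurable $g_p^v(\omega)\in A_\omega(p)$ with mean $v$ and $\|g_p^v-v\|\le2$. If $p$ lies in the relative interior of $X^*$, then also $\|P_Lg_p^v\|\le1$.*

*Proof.* Put $x=J_1(p+v)$. Firm nonexpansiveness gives $\|p+v-x\|\le\|v\|$. With $q=Px$, weak sharpness and monotonicity give

$$\alpha\|x-q\|\le h(q;x-q)\le-h(x;q-x)\le\langle p+v-x,x-q\rangle\le\|v\|\|x-q\|.$$

Thus $x\in X^*$. For every $q\in X^*$ we now have $\langle p+v-x,q-x\rangle\le h(x;q-x)=0$. Hence $x=P(p+v)=p$, and $v\in A(p)$.

This means that $p$ minimizes the convex function $h(p;\cdot-p)-\langle v,\cdot\rangle$ on $X$. Therefore $v=g+\nu$, where $\langle g,\cdot\rangle\le h(p;\cdot)$ and $\nu\in N_X(p)$. Take $g_\omega$ from Lemma 2.2(a), and put $g_p^v=g_\omega+\nu$. We have $\|g_\omega\|\le1$, which gives the first bound. If $p$ is in the relative interior of $X^*$, then $\nu\in N_{X^*}(p)=L^\perp$, which gives the second. $\square$

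**Proposition 3.2.** *There are affine maps $\tau_\omega:\operatorname{aff}X^*\to L$, measurable in $\omega$, with $\mathbb E\tau_\omega=0$, such that almost surely, for all $p,q\in X^*$,*

$$\|\tau_\omega(p)\|\le1,\qquad\langle\tau_\omega(p)-\tau_\omega(q),p-q\rangle=0,\qquad A_\omega(p)\subset\tau_\omega(p)+N_{X^*}(p).$$

*Under (C), almost every $\tau_\omega$ is a constant map.*

*Proof.* Choose a countable dense subset $\mathcal D$ of the relative interior of $X^*$. After a translation, assume that $0\in\mathcal D$. For $q\in\mathcal D$, put $\tau_\omega(q)=P_Lg_q^0(\omega)$. For $q,q'\in\mathcal D$, the quantity $\langle\tau_\omega(q)-\tau_\omega(q'),q-q'\rangle$ is nonnegative and has mean zero. Almost surely, it vanishes for all such pairs.

Put $m(q)=\tau_\omega(q)-\tau_\omega(0)$. Then $\langle m(q),q\rangle=0$ and $\langle m(q),q'\rangle=-\langle m(q'),q\rangle$. Letting $q'$ run through a basis of $L$ contained in $\mathcal D$, we see that $m(q)=M_\omega q$ for a skew linear map $M_\omega$ on $L$. This extends $\tau_\omega$ affinely. Its mean is zero, and the first two assertions follow by density.

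For $p\in X^*$, $g\in A_\omega(p)$ and $q\in\mathcal D$, monotonicity gives

$$0\le\langle g-\tau_\omega(q),p-q\rangle=\langle g-\tau_\omega(p),p-q\rangle.$$

By density, $g-\tau_\omega(p)\in N_{X^*}(p)$.

Finally, $\langle\tau_\omega(q),q'-q\rangle\le h_\omega(q;q'-q)$ on $\mathcal D$. Under (C), summing around the triangle $0,q,q'$ gives $\langle M_\omega q,q'\rangle\le0$. Interchanging $q$ and $q'$ shows that $M_\omega=0$. $\square$

Put $\tau_N=\frac1N\sum_i\tau_{\omega_i}$ and

$$\beta=\alpha/3000.$$

For $U\subset\{1,\dots,N\}$, write $\omega_U=(\omega_i)_{i\in U}$.

**Proposition 3.3.** *Let $N\ge C(\kappa^2+\kappa\sqrt k)\log(2n)$. Fix $p\in X^*$, a vector $u\in N_{X^*}(p)$ with $\|u\|\le3\beta$, and a set $U$ with $|U|\le\beta N/2$. Then, almost surely,*

$$\mathbb P\big(u+\tau_N(p)\notin A_N(p)\mid\omega_U\big)\le e^{-cN/\kappa^2}.$$

*Proof.* Put $K=N_{X^*}(p)$. The vector $\eta_\omega=g_p^0(\omega)-\tau_\omega(p)$ belongs to $K$ and has mean zero. By Lemma 2.2(c), it lies in $L^\perp$ almost surely. It is thus the component of $g_p^0(\omega)$ in $L^\perp$, and $\|\eta_\omega\|\le2$.

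Let $D_\omega=A_\omega(p)-g_p^0(\omega)$. Then $0\in D_\omega\subset K$, and the selections $g_p^v-g_p^0$ verify (S). Since $A_\omega(p)=\tau_\omega(p)+\eta_\omega+D_\omega$, it suffices to prove that

$$Nu-\sum_i\eta_{\omega_i}\in\sum_iD_i. \tag{3.3}$$

Choose disjoint index sets $I_1,I_2$ outside $U$, both of the same size $m\ge N/3$, and put

$$v_1=\frac1m\Big(Nu-\sum_{i\notin I_1}\eta_{\omega_i}\Big),\qquad v_2=-\frac1m\sum_{i\in I_1}\eta_{\omega_i}.$$

Both vectors belong to $K$. By Lemma 2.2(b), outside an event of conditional probability $4e^{-\beta^2N/8}$, the sums of the $\eta_{\omega_i}$ over $I_1$ and over the complement of $I_1\cup U$ have norm at most $\beta N$. The sum over $U$ also has norm at most $\beta N$. In this case $\|v_1\|,\|v_2\|\le15\beta=\alpha/200$.

For $j=1,2$, the vector $v_j$ does not depend on $\omega_{I_j}$. Condition on all the other samples and apply Theorem 3.1. Except with probability $e^{-cN/\kappa^2}$, it gives $mv_j\in\sum_{i\in I_j}D_i$. Adding these two inclusions proves (3.3). The failure probabilities have a sum of the required form because $N\ge C\kappa^2$. $\square$

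## 4. Finite termination property for sampled proximal point methods

We study the following sampled form of the inexact method of [14]:

$$x_{t+1}=J_{\gamma_t}^{N_t}(x_t+\gamma_t\sigma_t\zeta_t). \tag{4.1}$$

The starting point $x_1\in H$ is fixed. Each step uses a fresh batch of $N_t$ samples and an independent standard Gaussian vector $\zeta_t$.

Proposition 3.3 concerns a fixed solution, whereas the point produced by (4.1) depends on the batch. The perturbation limits this dependence. When (C) is not assumed, we also need the following lemma.

**Lemma 4.1.** *Let $Z\ge0$ be a finite sum of bounded measurable functions, each depending on at most $k$ of the $N$ samples. If an event $B$ satisfies $\mathbb P(B\mid\omega_U)\le Q$ whenever $|U|\le k$, then*

$$\mathbb E[Z\mathbf 1_B]\le(2N+1)^kQ\,\mathbb EZ.$$

*Proof.* The Hoeffding decomposition [11] of $Z$ is

$$Z=\sum_{|V|\le k}\ \sum_{U\subset V}(-1)^{|V\setminus U|}\mathbb E[Z\mid\omega_U].$$

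It has at most $(2N+1)^k$ terms. Each conditional expectation is nonnegative, and its integral over $B$ is at most $Q\,\mathbb EZ$. $\square$

**Theorem 4.1.** *Assume (A1)–(A3). Let $\delta\in(0,1)$, and put*

$$\beta=\frac{\alpha}{3000},\qquad\Lambda=\log\frac{8n\kappa}\delta,\qquad\sigma=\frac\beta{\sqrt{2n\Lambda}}.$$

*Suppose that either*

(a) *condition (C) holds and $N\ge C\kappa^2\sqrt n\,\Lambda$, or*

(b) *$N\ge C\kappa^2(k+1)\Lambda$, where $k=\dim X^*$.*

*Let $\zeta$ be a standard Gaussian vector independent of the batch. For every fixed $y\in H$ and $\gamma>0$, with probability at least $1-\delta$,*

$$\operatorname{dist}\big(J_\gamma^N(y+\gamma\sigma\zeta),X^*\big)\le\max\{0,\operatorname{dist}(y,X^*)-\gamma\beta\}. \tag{4.2}$$

*Proof.* Replacing $X$ by $X/(\gamma G)$ and $h_\omega(x;d)$ by $h_\omega(\gamma Gx;d)/G$, we may assume that $G=\gamma=1$. We may also assume that $\operatorname{dist}(y,X^*)\le\beta$. Otherwise, apply that case to the point of $[Py,y]$ at distance $\beta$ from $X^*$, and use the nonexpansiveness of $J_1^N$. It remains to show that $J_1^N(z)\in X^*$ with probability at least $1-\delta$, where $z=y+\sigma\zeta$.

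*Step 1: a candidate for the resolvent.* Consider the normal map [16]

$$\Phi(w)=w+\tau_N(Pw).$$

The equation $\Phi(w)=z$ is equivalent to $w=z-\tau_N(p)$, where $p\in X^*$ solves

$$\langle p+\tau_N(p)-z,q-p\rangle\ge0\quad\text{for all }q\in X^*.$$

This affine variational inequality is strongly monotone, so it has a unique solution. Hence $\Phi$ is a Lipschitz bijection of $H$.

For fixed $w$, let $B_w$ be the event that either $\|\tau_N(Pw)\|>\beta$, or

$$\operatorname{dist}(w,X^*)\le3\beta\quad\text{and}\quad w-Pw+\tau_N(Pw)\notin A_N(Pw).$$

These events are jointly measurable in $w$ and the batch, since membership in $A_N$ can be tested on a countable dense subset of $X$. Both (a) and (b) imply the hypothesis on $N$ in Proposition 3.3. That proposition and Lemma 2.2(b) give

$$\mathbb P(B_w\mid\omega_U)\le Q:=e^{-cN/\kappa^2}\quad\text{whenever }|U|\le\beta N/2. \tag{4.3}$$

Put $W=\Phi^{-1}(z)$. Suppose that $\sigma\|\zeta\|\le\beta$ and that $B_W$ does not occur. Then $\operatorname{dist}(W,X^*)\le3\beta$, and so

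$$z-PW=W-PW+\tau_N(PW)\in A_N(PW).$$

Thus $J_1^N(z)=PW\in X^*$. A union bound over the coordinates of $\zeta$ gives $\mathbb P(\sigma\|\zeta\|>\beta)\le2ne^{-\Lambda}\le\delta/4$. It is therefore enough to show that $\mathbb P(B_W)\le3\delta/4$. Let $\rho$ denote the density of $\sigma\zeta$.

*Step 2: case (a).* By Proposition 3.2, $\tau_N$ is a constant vector $\xi$. Given the batch, $W$ has density $w\mapsto\rho(w-y+\xi)$. By Lemma 2.2(b), the event $E=\{\|\xi\|^2\le2\Lambda/N\}$ has probability at least $1-\delta/4$.

Use the identity $\int\rho(x+\xi)^2/\rho(x)\,dx=e^{\|\xi\|^2/\sigma^2}$. The Cauchy–Schwarz inequality and (4.3) with $U=\emptyset$ yield

$$
\begin{aligned}
\mathbb P(B_W\cap E)&\le\Big(\int\mathbb P(B_w)\rho(w-y)\,dw\Big)^{1/2}\Big(\mathbb E\big[\mathbf 1_Ee^{\|\xi\|^2/\sigma^2}\big]\Big)^{1/2}\\
&\le\exp\Big(-\frac{cN}{2\kappa^2}+\frac{2n\Lambda^2}{N\beta^2}\Big).
\end{aligned}
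$$

When $N\ge C\kappa^2\sqrt n\,\Lambda$ and $C$ is large, this is at most $e^{-cN/(4\kappa^2)}\le\delta/2$.

*Step 3: case (b).* The projection $P$ is the Lipschitz gradient of a convex function. For almost every $w$, its derivative $S$ is symmetric and positive semidefinite, with range in $L$. Let $M_N$ be the skew linear part of $\tau_N$, extended by zero on $L^\perp$. The Jacobian of $\Phi$ is

$$Z(w)=\det(I+M_NS)=\det(I+S^{1/2}M_NS^{1/2})>0.$$

It is a polynomial of degree at most $k$ in the entries of $M_N=\frac1N\sum_iM_{\omega_i}$. The matrices $M_\omega$ are uniformly bounded, since $\|\tau_\omega\|\le1$ on $X^*$. Also, $k\le\beta N/2$ under (b). Lemma 4.1 therefore applies to $Z(w)$ and $B_w$.

For $j=1,2$, put $\rho_j(x)=\sup\{\rho(x+v):v\in L,\ \|v\|\le j\}$. The vector $\Phi(w)-w$ lies in $L$ and has norm at most $1$, so

$$\rho(\Phi(w)-y)\le\rho_1(w-y)\le\rho_2(\Phi(w)-y).$$

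The middle term does not depend on the batch. Applying the area formula for Lipschitz maps [9, Section 3.3] twice, we get

$$
\begin{aligned}
\mathbb P(B_W)&\le\int\rho_1(w-y)\,\mathbb E[Z(w)\mathbf 1_{B_w}]\,dw\\
&\le(2N+1)^kQ\,\mathbb E\int\rho_2(\Phi(w)-y)Z(w)\,dw=(2N+1)^kQ\int\rho_2.
\end{aligned}
$$

For $s\ge0$ we have $(s-2)_+^2\ge s^2/(1+4/\sigma^2)-\sigma^2$. Applied to $s=\|P_Lx\|$, this gives $\int\rho_2\le e^{1/2}(1+4/\sigma^2)^{k/2}$. Consequently,

$$\mathbb P(B_W)\le2\big[(2N+1)(1+2/\sigma)\big]^ke^{-cN/\kappa^2}. \tag{4.4}$$

Write $N=R\kappa^2(k+1)\Lambda$. The logarithm of the factor before the exponential in (4.4) is at most an absolute multiple of $(k+1)(\Lambda+\log R)$, whereas $N/\kappa^2=R(k+1)\Lambda$. Hence (4.4) is at most $\delta/2$ once $R$ exceeds an absolute constant. $\square$

**Theorem 4.2.** *Assume (A1)–(A3), and let $\{x_t\}$ be generated by (4.1) with $\gamma_t\ge\gamma>0$.*

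(i) *Let $N_t=N$ and $\sigma_t=\sigma$ satisfy the hypotheses of Theorem 4.1, and put*

$$T=\Big\lceil\frac{3000\operatorname{dist}(x_1,X^*)}{\gamma\alpha}\Big\rceil.$$

*Then $x_{T+1}\in X^*$ with probability at least $1-T\delta$.*

(ii) *Let $N_t=\lceil\log^2(t+1)\rceil$ and $\sigma_t=1/t$. Then, almost surely, $x_t\in X^*$ for all sufficiently large $t$.*

*Proof.* For (i), apply (4.2) at each step, conditionally on the past, and take a union bound.

For (ii), note that Step 1, apart from its Gaussian tail estimate, and inequality (4.4) are valid for every $\sigma>0$. They only require $N$ to exceed a threshold that depends on $n$ and $\kappa$. For large $t$, inequality (4.2) therefore fails at step $t$ with probability at most

$$\mathbb P(\|\zeta_t\|>\beta t)+2\big[(2N_t+1)(1+2Gt)\big]^ke^{-cN_t/\kappa^2}.$$

These bounds are summable. By the Borel–Cantelli lemma, almost surely (4.2) holds at all late steps. The distance to $X^*$ then decreases by at least $\gamma\beta$ per step until it reaches zero, and it remains zero. $\square$

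**Remark 4.1.** The parameters in (ii) require no knowledge of $\alpha$, $G$ or $X^*$. In (i), a single step suffices if $\gamma\ge3000\operatorname{dist}(x_1,X^*)/\alpha$. For such $\gamma$, under (C), the method finds an exact solution with probability at least $1-\delta$ from a total of

$$O\big(\kappa^2\min\{1+\dim X^*,\sqrt n\}\log(8n\kappa/\delta)\big)$$

samples.

The next example shows that the power of $n$ in Theorem 4.1(a) cannot be lowered. It allows any symmetric perturbation that is independent of the batch.

**Example 4.1.** Fix $\varepsilon\in(0,1)$, let $n\ge\varepsilon^{-2}$, and put $b=\lceil\varepsilon^{-2}\rceil$ and $X=H$. A sample is the set $B$ of values of $b$ independent uniform indices in $\{1,\dots,n\}$. Define

$$C_B=\Big\{g\in\mathbb R^n_+:\ \|g\|\le2,\ \ \frac1{\sqrt n}\sum_{j=1}^ng_j\le\varepsilon+\sum_{j\in B}g_j\Big\},\qquad f_B(x)=\max_{g\in C_B}\langle g,x\rangle.$$

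Let $h_B=f_B'$. Then (A1) and (A2) hold with $G=2$. Each $f_B$ is nonnegative and vanishes on $-\mathbb R^n_+$.

We first check weak sharpness. Suppose that the positive part $x_+$ is nonzero, and put $g=x_+/\|x_+\|$. If $g$ has at most $\varepsilon^2n$ nonzero coordinates, then $g\in C_B$ for every $B$. Otherwise, with probability at least $1-e^{-1}$, the set $B$ contains an index $j$ with $x_j>0$. Adding the $j$th unit vector to $g$ then gives a point of $C_B$. In both cases,

$$\mathbb Ef_B(x)\ge\tfrac12\|x_+\|.$$

Hence $X^*=-\mathbb R^n_+$ is weakly sharp with $\alpha=1/2$, so $\kappa=4$. Condition (C) holds by Remark 2.1.

Let $\mathbf 1$ be the vector of ones, and put $y=2\gamma\varepsilon\mathbf 1/\sqrt n$. Then $\operatorname{dist}(y,X^*)=2\gamma\varepsilon$. Let $\chi$ be any symmetric random vector independent of the batch. We claim that

$$\mathbb P\big(J_\gamma^N(y+\chi)\in X^*\big)\le\frac12+\frac{2bN}{\sqrt n}. \tag{4.5}$$

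The event $\langle\chi,\mathbf 1\rangle\ge0$ has probability at least $1/2$. Fix such a $\chi$, and put $u=(y+\chi)_+/\gamma$ and $s=\sum_ju_j$. Then $s\ge2\varepsilon\sqrt n$.

Suppose that the resolvent belongs to $X^*$. All the $f_B$ vanish there, so the resolvent must equal $P(y+\chi)$. Consequently, $u=\frac1N\sum_ig^{(i)}$ with $g^{(i)}\in C_{B_i}$. These vectors are nonnegative, so averaging their defining inequalities gives

$$\sum_{j\in B_1\cup\dots\cup B_N}u_j\ge\frac s{\sqrt n}-\varepsilon\ge\frac s{2\sqrt n}.$$

Given $\chi$, the left side has mean at most $bNs/n$. Markov's inequality proves (4.5).

Now take $2\varepsilon=\beta$. If (4.2) holds with probability at least $3/4$, then $N\ge\sqrt n/(8b)$. The same conclusion, with a different constant, holds if $\beta$ is replaced by any smaller fixed multiple of $\alpha$.

In this example, every true solution also solves every sampled problem. For such problems, a sufficiently long step avoids the factor $\sqrt n$. The required length is allowed to depend on the batch.

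**Theorem 4.3.** *Assume (A1)–(A3), and suppose that almost surely $0\in A_\omega(p)$ for all $p\in X^*$. Fix $y\in H$ and $\delta\in(0,1)$. If $N\ge C\kappa^2\log(2n/\delta)$, then with probability at least $1-\delta$, the projection of $y$ onto $X_N^*$ is $Py$, and $J_\gamma^N(y)=Py$ for all sufficiently large $\gamma$.*

*Proof.* Normalize $G=1$, and put $p=Py$, $u=y-p$ and $K=N_{X^*}(p)$. The hypothesis and monotonicity give $0\in A_\omega(p)\subset K$. The cone $K\cap L$ is pointed, so

$$u=u_0+\sum_j\lambda_jv_j,$$

where $u_0\in L^\perp$, the $\lambda_j$ are positive, and the at most $k$ vectors $v_j$ generate extreme rays of $K\cap L$. Normalize $\|v_j\|=\alpha/2$.

Let $m=\lfloor N/2\rfloor$, and let $\bar g_j$ be the average of $g_p^{v_j}$ over the first $m$ samples. By Lemma 2.2(c), $\bar g_j\in L^\perp+\mathbb R_+v_j$. By Lemma 2.2(b), $\|\bar g_j-v_j\|\le\alpha/200$ except with probability $2e^{-cN/\kappa^2}$. When this inequality holds, $P_L\bar g_j$ is a positive multiple of $v_j$, and $\|\bar g_j-P_L\bar g_j\|\le\alpha/200$.

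The sets $A_\omega(p)\cap L^\perp$ satisfy (S) for the cone $L^\perp$, by Proposition 3.1 and Lemma 2.2(c). Apply Theorem 3.1, with $k=0$, to the next $m$ samples. Their average set contains each vector $P_L\bar g_j-\bar g_j$ and a positive multiple of $u_0$. The total failure probability is at most $3(n+1)e^{-cN/\kappa^2}\le\delta$.

Thus $A_N(p)$ contains $0$ and positive multiples of $u_0$ and of every $v_j$. By convexity, $tu\in A_N(p)$ for some $t>0$. For $\gamma\ge1/t$, this gives $J_\gamma^N(y)=p$. Finally, $p\in X_N^*$, and every $x\in X_N^*$ satisfies

$$\langle tu,x-p\rangle\le h_N(p;x-p)\le-h_N(x;p-x)\le0.$$

Hence $p$ is the projection of $y$ onto $X_N^*$. $\square$

**Remark 4.2.** Theorem 4.3 applies to random closed convex constraints $K_\omega\supset X^*$ that satisfy $\mathbb E\operatorname{dist}(x,K_\omega)\ge\alpha\operatorname{dist}(x,X^*)$ for all $x$. Take $h_\omega$ to be the directional derivative of $\operatorname{dist}(\cdot,K_\omega)$. Then $O(\alpha^{-2}\log(2n/\delta))$ sampled constraints give the exact projection of a fixed point onto $X^*$ with probability at least $1-\delta$. The general bounds of the scenario approach [5] are linear in $n$.

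**Remark 4.3.** Two questions remain open here. We do not know whether Theorem 4.1(a) holds without (C). We also do not know whether some other algorithm can solve every problem satisfying (A1)–(A3) with a number of samples polynomial in $\kappa$ and $\log n$. Example 4.1 does not exclude this.
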